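# THE LIMITS OF DOUBLY ROBUST TESTING FOR TREATMENT BY COVARIATE INTERACTIONS

Claude

*Autonomous unpublished manuscript*

*Abstract:* On the additive scale, a test for treatment by covariate interactions can be made valid when either the propensity score or the main effect is modeled correctly. We determine which other scales and working models offer this protection. We consider a bounded outcome, an interaction that is linear on the scale of a smooth link $g$, and a linear working model for a smooth summary of the propensity score and the two conditional means. There is a fixed number of covariates, of which $d$ are continuous and at least one is binary. Under boundedness and overlap conditions, every summary falls into one of three classes. Uniform detection of interactions of size $n^{-1/2}$ is possible exactly when the unmodeled functions have Hölder smoothness at least $d/4$, exactly when they have smoothness at least $d/6$, or with no smoothness at all. It follows that a doubly robust test without smoothness assumptions exists if and only if $1/g'$ is a polynomial of degree at most two, and that its two working models are then essentially unique. A correct model for the marginal outcome regression never suffices. Neither does randomization, unless $1/g'$ is affine.

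*Key words and phrases:* Double robustness; Link function; Minimax lower bound; Personalized medicine; Schwarzian derivative.

## 1. Introduction

One of the first questions in personalized medicine is whether the effect of a treatment varies with patient characteristics. A test of this hypothesis must cope with the main effect of the covariates, which is often more complicated than the interaction. For an outcome $Y$, a treatment $A\in\{0,1\}$ and covariates $X$, a standard formulation is

$$
g\{E(Y\mid X,A)\}=h(X)+A\,\tau(X),\qquad \tau(x)=\alpha+x^\top\beta . \tag{1.1}
$$

The link $g$ is known, the main effect $h$ is unknown, and the hypothesis is $H_0:\beta=0$. We write $q(x)=P(A=1\mid X=x)$.

For the identity link, Qian, Chakraborty, Maiti and Cheung (2019) developed a test that is asymptotically valid when either $q$ or $h$ is modeled correctly. Their test for randomized trials centers the outcome by an estimate of $E(Y\mid X)$. Their doubly robust test models $h$ instead, and they report that it can be more variable. This raises three questions. Is the change of working model necessary? Could a third working model give further protection? Does the guarantee extend to other links?

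Some cases are understood. Gail, Wieand and Piantadosi (1984) singled out the identity and log links as those for which omitted covariates do not bias a randomized comparison. Robins and Rotnitzky (2001) studied the existence of doubly robust estimators through influence functions. They treated these two links and noted that the construction fails for the logit link. For that link, Chen (2007) and Tchetgen Tchetgen, Robins and Rotnitzky (2010) recovered double robustness by modeling $P(A=1\mid Y=0,X)$. Rotnitzky, Smucler and Robins (2021) characterized functionals whose bias is a product of two errors, and Ying (2024) related double robustness to convexity. For general links, Vansteelandt and Dukes (2022) gave methods that rely on sufficiently fast estimation of the nuisance functions.

A second line of work concerns smoothness. For functionals closely related to (1.1) with the identity link, root-$n$ estimation requires the average smoothness of the two nuisance functions to be at least $d/4$ (Robins et al. 2008, 2009). Kennedy et al. (2024) showed that the rate for estimating a conditional effect depends on whether smoothness is imposed on $h$ or on $E(Y\mid X)$. In the related setting of binary panel data, Chamberlain (2010) showed that the logit link is exceptional. To our knowledge, no earlier result classifies all links and all choices of working model, with lower bounds that apply to every test.

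In this paper we give such a classification, under the conditions of Section 2.1. The central quantity is a tilted version of the propensity score,

$$
\lambda(x)=\operatorname{logit}q(x)+\frac12\log\frac{V\{E(Y\mid X=x,A=1)\}}{V\{E(Y\mid X=x,A=0)\}},\qquad V=1/g' . \tag{1.2}
$$

A correct model for $h$ always permits a root-$n$ test. A correct model for $\lambda$ does so without smoothness exactly when $V$ is a polynomial of degree at most two. For every other link it does so exactly when the smoothness is at least $d/6$. Any working model that is not a reparametrization of one of these two requires smoothness $d/4$, which would suffice with no working model at all. In particular, the two working models of Qian et al. can be neither replaced nor supplemented by a third.

Section 2 treats a single working model. Section 3 characterizes double robustness. Section 4 considers randomized trials and tests that are only pointwise asymptotically valid. Section 5 gives examples, and Section 6 discusses what remains open. Proofs are in the Appendix.

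## 2. Tests Based on a Single Working Model

### 2.1 Setting

We observe $n$ independent copies of $(X,A,Y)$ from model (1.1). Write $\mu=g^{-1}$, so that $\mu'=V\circ\mu$. Put $\tilde x=(1,x^\top)^\top$ and $\theta=(\alpha,\beta^\top)^\top$. At each $x$, the triple $(h,\tau,\lambda)$ is a one-to-one transformation of the propensity score and the two conditional means.

Fix a box $\mathcal B=I_h\times I_\tau\times I_\lambda$ of nondegenerate compact intervals, with $0$ interior to $I_\tau$, and let $I=I_h+I_\tau$. Throughout, *smooth* means infinitely differentiable. We assume that $\mu$ is smooth near $I$, with $\mu'>0$ and $0<\mu<1$ there. We call $V$ *quadratic* if it is a polynomial of degree at most two on $\mu(I)$.

For fixed $L\ge1$ and $s\ge0$, the conditions on the law of the data are as follows.

**(A1)** $Y\in[0,1]$ and $X\in\mathcal X=\{0,1\}^{p-d}\times[0,1]^d$, where $1\le d<p$. The density of $X$ relative to the uniform law on $\mathcal X$ lies in $[1/L,L]$.

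**(A2)** $(h,\tau,\lambda)(x)\in\mathcal B$ for every $x$.

**(A3)** If $s>0$, then $h$ and $q$ are $s$-Hölder in the continuous coordinates. That is, with $\underline s=\lceil s\rceil-1$, their derivatives of orders $1,\dots,\underline s$ are bounded by $L$, and those of order $\underline s$ are Hölder with exponent $s-\underline s$ and constant $L$. If $s=0$, they are only required to be measurable.

A *summary* is a real function $\Phi(h,\tau,\lambda)$, smooth near $\mathcal B$, whose partial derivatives $\Phi_h$ and $\Phi_\lambda$ have no common zero in $\mathcal B$. Examples are $h$, $\lambda$, $\operatorname{logit}q$ and $E(Y\mid X)$. Its working model is

$$
\Phi\{h(x),\tau(x),\lambda(x)\}=\tilde x^\top\eta\quad\text{for some unknown }\eta . \tag{2.1}
$$

Let $\mathcal P_s(\Phi)$ be the set of laws satisfying (1.1), (A1)–(A3) and (2.1).

Fix $\gamma\in(0,1/2)$. For a class $\mathcal P$, the *separation radius* $\rho_n(\mathcal P)$ is the infimum of those $\rho>0$ for which some test has size at most $\gamma$ on $\{P\in\mathcal P:\beta=0\}$ and power at least $1-\gamma$ on $\{P\in\mathcal P:\|\beta\|\ge\rho\}$. Positive constants $c,C$ may depend on $g,\Phi,\mathcal B,L,s,p,d$ and $\gamma$, but not on $n$.

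### 2.2 The tilted propensity score

Let $T=(T_0,T_1)\in\mathbb R^4$, where $T_a=1\{A=a\}(Y,1)^\top$. For working values $(\bar h,\bar\tau,\bar\lambda)\in\mathcal B$, consider the weighted difference of Pearson residuals

$$
\psi(T;\bar h,\bar\tau,\bar\lambda)=e^{-\bar\lambda}A\,\frac{Y-\mu(\bar h+\bar\tau)}{\sqrt{\mu'(\bar h+\bar\tau)}}-(1-A)\frac{Y-\mu(\bar h)}{\sqrt{\mu'(\bar h)}} .
$$

It is linear in $T$. For the identity link it is a multiple of the G-estimating function used by Qian et al. Define

$$
K(t_1,t_2)=\frac{\mu(t_1)-\mu(t_2)}{\sqrt{\mu'(t_1)\mu'(t_2)}},\qquad 
S=\frac{\mu'''}{\mu'}-\frac32\Big(\frac{\mu''}{\mu'}\Big)^2,\qquad 
\kappa=(1-q)\sqrt{\mu'(h)} .
$$

Here $S$ is the Schwarzian derivative of the inverse link. We regard $\kappa$ as a smooth positive function of $(h,\tau,\lambda)$.

**Proposition 1.** *Under (1.1) and (A2), with $h,\tau,\lambda$ evaluated at $X$,*

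$$
E\{\psi(T;\bar h,\bar\tau,\bar\lambda)\mid X\}=\kappa\,\big\{e^{\lambda-\bar\lambda}K(h+\tau,\bar h+\bar\tau)-K(h,\bar h)\big\}. \tag{2.2}
$$

*Moreover, uniformly for $t,t+r\in I$,*

$$
K(t+r,t)=r-S(t)r^3/12+O(r^4). \tag{2.3}
$$

*The following statements are equivalent:*

1. *$V$ is quadratic.*
2. *$K(h+\tau,\bar h+\tau)=K(h,\bar h)$ for all $h,\bar h\in I_h$ and $\tau\in I_\tau$.*
3. *$S(h+\tau)=S(h)$ for all $h\in I_h$ and $\tau\in I_\tau$.*

Thus, when $\bar\tau$ and $\bar\lambda$ are correct, an error in the main effect causes a bias of only third order, whatever the link. The bias vanishes identically exactly when $V$ is quadratic.

### 2.3 Three smoothness thresholds

Suppose that $\Phi_h\Phi_\lambda\equiv0$ on $\mathcal B$. The relatively open sets $\{\Phi_h\ne0\}$ and $\{\Phi_\lambda\ne0\}$ then partition the connected set $\mathcal B$, so one of them is empty. Hence every summary has exactly one of the following *orders*.

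- **Order 2:** $\Phi_h\Phi_\lambda\ne0$ at some point of $\mathcal B$.
- **Order 3:** $\Phi_h\equiv0$ and $V$ is not quadratic.
- **Order $\infty$:** either $\Phi_\lambda\equiv0$, or $\Phi_h\equiv0$ and $V$ is quadratic.

**Theorem 1.** *In the setting of Section 2.1, let $\Phi$ have order $j$, let $s\ge0$, and write $\rho_n=\rho_n\{\mathcal P_s(\Phi)\}$.*

*(a) If $j=\infty$, then $cn^{-1/2}\le\rho_n\le Cn^{-1/2}$.*

*(b) If $j\in\{2,3\}$, then*

$$
c\max\big\{n^{-1/2},\,n^{-2js/(2js+d)}\big\}\le\rho_n\le C\max\big\{n^{-1/2},\,n^{-js/d}\big\}.
$$

*In particular, $\rho_n=O(n^{-1/2})$ if and only if $s\ge d/(2j)$. When $s=0$, the radius is bounded away from zero.*

**Remark 1.** The lower bounds hold even when $Y$ is binary and $X$ is known to be uniform. They remain valid for any working model larger than (2.1). The upper bound for $j=2$ does not use (2.1).

**Remark 2.** The orders have a geometric interpretation. For binary $Y$, the law of $(A,Y)$ given $X=x$ is a point in a tetrahedron, and $H_0$ confines these points to a surface $\tau=\alpha$. Fixing $\Phi$ confines them further to a curve. Rapid oscillation along this curve is indistinguishable from its average. An oscillation of amplitude $\delta$ can move the average off the surface by an amount of order $\delta^j$. Order $\infty$ means that the curve is straight, so double robustness needs a surface with two families of straight lines. For the odds ratio, such surfaces were described by Fienberg and Gilbert (1970).

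## 3. Characterization of Double Robustness

Call two summaries *distinct* if the Jacobian determinant $\partial(\Phi_1,\Phi_2)/\partial(h,\lambda)$ is not identically zero on $\mathcal B$. This excludes two models for the same quantity. A doubly robust test must control both errors on $\mathcal P_0(\Phi_1)\cup\mathcal P_0(\Phi_2)$, where one working model is correct and no smoothness is assumed.

**Theorem 2.** *In the setting of Section 2.1, let $\Phi_1$ and $\Phi_2$ be distinct summaries. Suppose that $V$ is quadratic, that one summary depends only on $(h,\tau)$, and that the other depends only on $(\tau,\lambda)$. Then*

$$
cn^{-1/2}\le\rho_n\{\mathcal P_0(\Phi_1)\cup\mathcal P_0(\Phi_2)\}\le Cn^{-1/2}.
$$

*In every other case this radius is bounded away from zero. For three pairwise distinct summaries, the radius of the union of the three classes is always bounded away from zero.*

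**Remark 3.** The condition on $V$ is the one that describes the canonical links of the exponential families with quadratic variance function (Morris 1982). Here it concerns the link alone. No relation between the mean and the variance of $Y$ is assumed.

## 4. Randomized Trials and Pointwise Validity

Two objections might be made to these lower bounds. In a randomized trial $q$ is known, not merely modeled. Also, the guarantees of Qian et al. concern a fixed law as $n\to\infty$, whereas $\rho_n$ requires uniformity. For the propensity score and the marginal regression, the obstruction survives both objections.

**Theorem 3.** *In the setting of Section 2.1, let $\Phi$ be $\operatorname{logit}q$ or $E(Y\mid X)$, and suppose that it has order 2. Let $a^0$ be its value at an interior point of $\mathcal B$ where $\Phi_h\Phi_\lambda\neq0$.*

*(a) The bounds of Theorem 1(b), with $j=2$, hold for the subclass of $\mathcal P_s(\Phi)$ in which $\Phi\equiv a^0$.*

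*(b) Let $\mathcal C$ consist of the laws in $\mathcal P_0(\Phi)$ with $\Phi\equiv a^0$, binary $Y$, uniform $X$, and continuous $h$ and $q$. Suppose that tests $\phi_n$ satisfy $\limsup_nE_P\phi_n\le\gamma$ for each $P\in\mathcal C$ with $\beta=0$. Then, for every $\varepsilon>0$, there is a fixed $P\in\mathcal C$ with $\beta\ne0$ such that*

$$
\limsup_{n\to\infty}E_P\phi_n\le\gamma+\varepsilon .
$$

Part (b) is in the spirit of Ritov and Bickel (1990), who showed that semiparametric information bounds need not be attainable without smoothness.

## 5. Examples

For $\Phi=\operatorname{logit}q$, equation (1.2) gives

$$
\Phi_\lambda=1,\qquad \Phi_h=-\tfrac12\big[V'\{\mu(h+\tau)\}-V'\{\mu(h)\}\big].
$$

The propensity score therefore has order $\infty$ when $V$ is affine on $\mu(I)$, and order 2 otherwise. For the logit link, $\Phi_h=\mu(h+\tau)-\mu(h)$. If $0$ is interior to $I_\lambda$, Theorem 3 then applies with $q\equiv1/2$. So in a balanced trial with an arbitrary continuous main effect, no test of a constant odds ratio is both asymptotically valid and consistent.

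For $\Phi=E(Y\mid X)$, we have $\Phi_\lambda=q(1-q)\{\mu(h+\tau)-\mu(h)\}$, which is nonzero when $\tau\ne0$. At $\tau=0$ we have $\Phi_h=\mu'(h)>0$. This summary has order 2 for every link.

**Table 1.** Smallest smoothness $s$ that permits root-$n$ detection, according to which quantity is modeled correctly.

| Link | $V(y)$ | $h$ | $\lambda$ | $q$ | $E(Y\mid X)$ |
|---|---|---|---|---|---|
| Identity | $1$ | $0$ | $0$ | $0$ | $d/4$ |
| Log | $y$ | $0$ | $0$ | $0$ | $d/4$ |
| Logit | $y(1-y)$ | $0$ | $0$ | $d/4$ | $d/4$ |
| Negative reciprocal | $y^2$ | $0$ | $0$ | $d/4$ | $d/4$ |
| Probit | not quadratic | $0$ | $d/6$ | $d/4$ | $d/4$ |
| Complementary log-log | not quadratic | $0$ | $d/6$ | $d/4$ | $d/4$ |

The last two rows follow from Proposition 1, since $S(t)=-1-t^2/2$ and $S(t)=-(1+e^{2t})/2$, respectively.

## 6. Discussion

On the additive scale, the two working models of Qian et al. are the only possible ones, up to smooth transformations that may involve $\tau$. Their robustness extends to links with quadratic $V$, provided that the propensity score is tilted as in (1.2). For other links, a model for the tilted score lowers the smoothness threshold from $d/4$ to $d/6$. Such a model is a substantive assumption, and randomization does not imply it.

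The thresholds are sharp, including their endpoints. For $0<s<d/(2j)$, however, the two exponents in Theorem 1(b) differ, and we have not determined the exact rate. Our tests establish attainability, with critical values that depend on the constants of the class. Their practical calibration is a separate problem.

We have treated a fixed number of covariates and two treatments. The lower bounds use a binary covariate so that both linear models hold exactly. The case in which all covariates are continuous is not covered.

## Appendix: Proofs

A function that is smooth near a compact set is replaced, when convenient, by a compactly supported smooth function that agrees with it near that set. We write $\mathbb P_n$ for a sample average.

We say that a parameter is *estimable at rate* $r_n$ if, for each $\varepsilon>0$, some estimator has error at most $C_\varepsilon r_n$ with probability at least $1-\varepsilon$, uniformly over the class. If $\theta$ is estimable at rate $r_n$, rejecting for large $\|\hat\beta\|$ gives $\rho_n\le Cr_n$. All parameters are bounded, so in upper bounds we may take $n$ large. All $O_P$ terms are uniform over the class.

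Put $u(t)=(\mu(t),1)^\top/\sqrt{\mu'(t)}$. By (1.2),

$$
m(x):=E(T\mid X=x)=\omega\{h(x),\tau(x),\lambda(x)\},\qquad 
\omega(h,\tau,\lambda)=\kappa\,\big(u(h),\,e^\lambda u(h+\tau)\big). \tag{A.1}
$$

Let $\mathcal H\subset\mathbb R^4$ be the affine hyperplane on which the second and fourth coordinates sum to one. The two means and the odds of treatment are ratios of coordinates of $m$. Hence $\omega$ is a diffeomorphism from a neighborhood of $\mathcal B$ onto an open subset of $\mathcal H$. The same ratios extend its inverse to a smooth map $\chi=(\chi_h,\chi_\tau,\chi_\lambda)$ near $\omega(\mathcal B)$ in $\mathbb R^4$.

### A.1 Proof of Proposition 1

We have $K(t_1,t_2)=\det\{u(t_1),u(t_2)\}$ and

$$
\psi=e^{-\bar\lambda}\det\{T_1,u(\bar h+\bar\tau)\}-\det\{T_0,u(\bar h)\}.
$$

Thus (A.1) gives (2.2).

Direct differentiation gives $u''=-Su/2$. So $f(r)=K(t+r,t)$ satisfies $f''(r)=-S(t+r)f(r)/2$, with $f(0)=0$ and $f'(0)=1$. It follows that $f''(0)=0$ and $f'''(0)=-S(t)/2$, which proves (2.3).

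If $V(y)=v_0+v_1y+v_2y^2$, then on $I$

$$
u'=Mu,\qquad M=\begin{pmatrix}v_1/2&v_0\\-v_2&-v_1/2\end{pmatrix},\qquad\text{so that}\qquad u(h+\tau)=e^{\tau M}u(h). \tag{A.2}
$$

Since $\det e^{\tau M}=1$, statement 1 implies statement 2. By (2.3), statement 2 implies statement 3. Under statement 3, differentiation at $\tau=0$ shows that $S$ is constant on $I_h$, and hence on $I$. Finally, $\mu'=V\circ\mu$ gives

$$
S=\{VV''-(V')^2/2\}\circ\mu,\qquad S'=(V^2V''')\circ\mu .
$$

Therefore $V'''=0$ on $\mu(I)$, which is statement 1. ∎

### A.2 Lower bounds in Theorem 1

Take $Y$ binary and $X$ uniform. The four cell probabilities of $(A,Y)$ given $X$ are then affine in $m(X)$ and bounded away from zero.

For the bound $cn^{-1/2}$, fix an interior point $(h^0,\tau^0,\lambda^0)$ of $\mathcal B$. Compare this constant triple with $(h^0,\tau^0+cx_1/\sqrt n,\lambda^0)$. Every function of the binary coordinate $x_1$ is affine, so both laws satisfy (2.1). The Kullback–Leibler divergence between the samples is $O(c^2)$, and Pinsker's inequality gives the bound.

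It remains to treat $j\in\{2,3\}$ with $2js<d$. We use mixtures over small local perturbations, as in Birgé and Massart (1995) and Robins et al. (2009). Here the perturbations must preserve both (1.1) and (2.1) exactly.

**Step 1: oscillations with a common average.** Choose an interior point $(h^0,\tau^0,\lambda^0)$ as follows. If $j=2$, require $\Phi_h\Phi_\lambda\ne0$. If $j=3$, require

$$
D_S:=S(h^0+\tau^0)-S(h^0)\ne0,
$$

which is possible by Proposition 1. In both cases $\Phi_\lambda\ne0$, so the equation $\Phi=a$ can be solved locally as $\lambda=\Lambda(h,\tau,a)$. For $j=2$ we have $\Lambda_h=-\Phi_h/\Phi_\lambda\ne0$. For $j=3$ we have $\Lambda_h\equiv0$.

Write $y=(h,\tau,a)$, let $y^0$ be the chosen point in these coordinates, and put $\Omega(y)=\omega\{h,\tau,\Lambda(y)\}$. This is a local diffeomorphism into $\mathcal H$. Let $e_1=(1,0,0)$ and $F(t)=\cos2\pi t+\cos4\pi t$. The integrals of $F$, $F^2$ and $F^3$ over $[0,1]$ are $0$, $1$ and $3/4$. By the implicit function theorem, there is a smooth curve $y_\delta=(h_\delta,\tau_\delta,a_\delta)$ through $y^0$ such that

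$$
\int_0^1\Omega\{y_\delta+\delta F(t)e_1\}\,dt=\Omega(y^0) \tag{A.3}
$$

for small $|\delta|$. Taylor expansion gives first $y_\delta-y^0=O(\delta^2)$, and then

$$
D\Omega(y^0)(y_\delta-y^0)=-\frac{\delta^2}{2}\Omega_{hh}(y^0)-\frac{\delta^3}{8}\Omega_{hhh}(y^0)+O(\delta^4). \tag{A.4}
$$

Let $\mathcal L$ be the linear functional $\psi(\,\cdot\,;h^0,\tau^0,\lambda^0)$, and let $\kappa^0$ be the value of $\kappa$ at the chosen point. By (2.2) and (2.3), the gradient of $\mathcal L\Omega$ at $y^0$ is $(0,\kappa^0,0)$, and

$$
\mathcal L\Omega(y^0+re_1)=
\begin{cases}
\kappa^0\Lambda_h(y^0)\,r^2+O(|r|^3),&j=2,\\[2pt]
-\kappa^0D_S\,r^3/12+O(r^4),&j=3.
\end{cases} \tag{A.5}
$$

Applying $\mathcal L$ to (A.4) yields

$$
\tau_\delta-\tau^0=
\begin{cases}
-\Lambda_h(y^0)\,\delta^2+O(|\delta|^3),&j=2,\\[2pt]
D_S\,\delta^3/16+O(\delta^4),&j=3.
\end{cases}
$$

For small $\delta>0$, put $\delta'=0$ if $j=2$, and $\delta'=-\delta$ if $j=3$. In both cases

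$$
|\tau_\delta-\tau_{\delta'}|\ge c\delta^j. \tag{A.6}
$$

**Step 2: the priors.** Let $\sigma$ be smooth, equal to one on $[0,1]^d$, and supported in $(-1,2)^d$. Let $x^c$ denote the continuous coordinates of $x$. For an integer $k\ge1$ and independent variables $U_i$, uniform on $[0,1]$, define

$$
\xi(x)=\sum_{i\in\mathbb Z^d}U_i\,\sigma(kx^c-i).
$$

At every $x$ some $U_i$ has coefficient one, so $\xi(x)$ is exactly uniform modulo one. The values of $\xi$ on sets whose continuous coordinates are at sup-distance at least $3/k$ from one another are independent. Its derivatives of order $r$ are bounded by $C_rk^r$.

On $\{x_1=0\}$, both priors set $y(x)=y_\delta$. On $\{x_1=1\}$, they set

$$
y(x)=y_\delta+\delta F\{\xi(x)\}e_1\quad\text{(null)},\qquad 
y(x)=y_{\delta'}+\delta'F\{\xi(x)\}e_1\quad\text{(alternative)}.
$$

The coordinates $\tau$ and $a$ depend only on $x_1$, so (1.1) and (2.1) hold. Under the null, $\beta=0$. Under the alternative, $\|\beta\|\ge c\delta^j$ by (A.6).

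Within each stratum, $h$ and $q$ have oscillation $O(\delta)$, and their derivatives of order $r\ge1$ are $O(\delta k^r)$. Thus (A2) and (A3) hold for every realization when $\delta=c_0k^{-s}$ and $c_0$ is small.

**Step 3: distance between the mixtures.** Condition on all covariates. Observations with $X_1=0$ have the same law under both mixtures and are independent of the rest. Join two of the other observations if their continuous coordinates are at sup-distance less than $3/k$. Different components of this graph are independent under either mixture.

Let $p^0(o)$ be the cell probabilities corresponding to $\Omega(y^0)$. Under the null, given $\xi$, an observation with $X_1=1$ has cell probabilities $p^0(o)\{1+\Delta_i(o)\}$. By (A.3) and Taylor expansion,

$$
E_\xi\Delta_i(o)=0,\qquad \Delta_i(o)=\delta\,w(o)F\{\xi(X_i)\}+O(\delta^2),
$$

for a fixed function $w$. The likelihood of a component of size $r$, relative to $(p^0)^{\otimes r}$, is therefore

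$$
\ell_\delta=E_\xi\prod_i\{1+\Delta_i(o_i)\}
=1+\delta^2\sum_{i<i'}w(o_i)w(o_{i'})E_\xi\big[F\{\xi(X_i)\}F\{\xi(X_{i'})\}\big]+O(C^r\delta^3).
$$

The same formula holds under the alternative, with $\delta'$ in the quadratic term. When $j=3$, the two quadratic terms are equal. In both cases, then, $|\ell_\delta-\ell_{\delta'}|\le C^r\delta^j$. Also $\ell_{\delta'}\ge2^{-r}$ for small $\delta$, and both likelihoods equal one when $r=1$. The chi-squared divergence for the component, and hence its Kullback–Leibler divergence, is at most $C^r\delta^{2j}1\{r\ge2\}$.

By counting spanning trees, the expected number of components of size $r\ge 2$ is at most

$$
\binom nr r^{r-2}(6/k)^{d(r-1)}\le(en)^r(6/k)^{d(r-1)}.
$$

If $k^d/n$ exceeds a sufficiently large constant, summing over $r\ge2$ bounds the total divergence by $Cn^2k^{-d}\delta^{2j}$.

Take $k=\lceil C_1n^{2/(2js+d)}\rceil$ with $C_1$ large. Since $2js<d$, the condition on $k^d/n$ holds. The divergence is at most $Cc_0^{2j}$, so the total variation distance is less than $1-2\gamma$ for small $c_0$. No test can then have both errors at most $\gamma$. Finally, $\delta^j\ge cn^{-2js/(2js+d)}$. ∎

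### A.3 Upper bound for order $\infty$

It suffices to take $s=0$. If $\Phi_\lambda\equiv0$, put $z=(h,\tau)$ and define a linear map $R(z):\mathbb R^4\to\mathbb R^2$ by

$$
R(z)T=\big((1-A)\{Y-\mu(h)\},\ A\{Y-\mu(h+\tau)\}\big)^\top .
$$

Otherwise put $z=(\tau,\lambda)$ and $R(z)T=T_1-e^\lambda e^{\tau M}T_0$, with $M$ from (A.2). Let $\mathcal Z$ be the rectangle in which $z$ lies. Let $\Gamma(z)$ be the set of values of $\omega$ obtained by fixing $z$ and varying the remaining coordinate over its interval.

In both cases,

$$
R(z)v=0,\qquad \|R(z')v\|\ge c\|z'-z\|\qquad\text{for }v\in\Gamma(z),\ z,z'\in\mathcal Z. \tag{A.7}
$$

In the first case this follows because $\mu'$, $q$ and $1-q$ are bounded below. In the second,

$$
R(z')v=\kappa\{e^\lambda u(h+\tau)-e^{\lambda'}u(h+\tau')\},
$$

and $(t,\lambda)\mapsto e^\lambda u(t)$ has a Lipschitz inverse on the image of $I\times I_\lambda$.

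The map $R(z)$ has rank two, so its kernel meets $\mathcal H$ in a line. The set $\Gamma(z)$ is a connected subset of that line, and is therefore convex.

The map $z\mapsto(\tau,\Phi)$ has a smooth inverse $\Xi$ near the image of $\mathcal Z$. Let $\Theta$ be the compact set of $\vartheta=(\theta,\eta)$ for which $(\tilde x^\top\theta,\tilde x^\top\eta)$ lies in that image for all $x$. Put $z_\vartheta(x)=\Xi(\tilde x^\top\theta,\tilde x^\top\eta)$. Partition each stratum of the binary covariates into cubes $Q$ of side $1/k_0$, with $k_0$ fixed. Let $\hat\vartheta$ minimize

$$
\max_Q\big\|\mathbb P_n\big[1_Q(X)R\{z_\vartheta(X)\}T\big]\big\|
$$

over $\Theta$.

The functions being averaged are uniformly bounded and uniformly Lipschitz in a bounded Euclidean parameter. For such a family, the expected supremum of $|\mathbb P_nf-Pf|$ is at most $Cn^{-1/2}$, uniformly in $P$ (van der Vaart 1998, Example 19.7 and Corollary 19.35). The population criterion vanishes at the true value $\vartheta^*$. It is therefore enough to show that it is at least $c\Delta$ at $\vartheta$, where $\Delta=\|\vartheta-\vartheta^*\|$.

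Put $D(x)=R\{z_\vartheta(x)\}-R\{z_{\vartheta^*}(x)\}$. Since $R\circ\Xi$ is smooth, both the supremum norm and the Lipschitz constant of $D$ are at most $C\Delta$. The vectors $\tilde x$ span $\mathbb R^{p+1}$, so some $x_0$ satisfies $\|z_\vartheta(x_0)-z_{\vartheta^*}(x_0)\|\ge c\Delta$.

Let $Q$ contain $x_0$. For $x\in Q$, the vector $m(x)$ is within $C/k_0$ of $\Gamma\{z_{\vartheta^*}(x_0)\}$. By convexity, so is $\bar m=E\{m(X)\mid X\in Q\}$. Using (A.7),

$$
\begin{aligned}
\big\|E[R\{z_\vartheta(X)\}T\mid X\in Q]\big\|
&=\big\|E\{D(X)m(X)\mid X\in Q\}\big\|\\
&\ge\|D(x_0)\bar m\|-C\Delta/k_0\ \ge\ c\Delta-C'\Delta/k_0 .
\end{aligned}
$$

Choose $k_0$ large. Since $P(X\in Q)$ is bounded below, the claim follows. Thus $\vartheta$ is estimable at rate $n^{-1/2}$, and so is the function $z_\vartheta$ in supremum norm. ∎

### A.4 Upper bounds for orders 2 and 3

For $s=0$ the bound is trivial. Let $s>0$ and $\epsilon=n^{-s/d}$. We use several independent, undersmoothed nuisance estimates, an idea that appears in Newey and Robins (2018). We combine them through the polar form of a polynomial (Ramshaw 1989). For related uses of estimating functions with higher-order orthogonality, see Mackey, Syrgkanis and Zadik (2018).

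**Lemma 1.** *Assume (1.1) and (A1)–(A3) with $s>0$. Let $G(x,v,T)=G_0(x,v)+G_1(x,v)^\top T$ be known, where $v\in\mathbb R^4$. Suppose that $G_0$, $G_1$ and their $v$-derivatives of each order are uniformly bounded. Put $\Psi_x(v)=G\{x,v,m(x)\}$. If*

$$
|\Psi_x\{m(x)\}-\tilde x^\top\nu|+\epsilon\|D\Psi_x\{m(x)\}\|+\epsilon^2\|D^2\Psi_x\{m(x)\}\|\le b\quad\text{for all }x,
$$

*then $\nu$ is estimable at rate $b+\epsilon^3+n^{-1/2}$. The constants depend on $G$ only through these uniform bounds.*

*Proof.* The function $m$ is $s$-Hölder with a bounded constant. Split the sample in half. On the first half, average $T$ over cubes of side of order $n^{-1/(2d)}$ within each stratum. With probability tending to one, every cube contains at least $c\sqrt n$ observations. Hoeffding's inequality and a union bound then show that the resulting estimate satisfies

$$
\sup_x\|\hat m(x)-m(x)\|\le n^{-\zeta},\qquad \zeta=\min(s,1)/(5d),
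$$

with probability tending to one. Work on this event, and fix an integer $N\ge3$ with $N\zeta\ge1/2$.

Choose interpolation nodes in $(0,1)^d$ for polynomials of degree at most $\underline s$. Surround them by small disjoint closed balls. If the balls are small enough, any choice of one point from each ball is again a set of interpolation nodes, and its Lagrange polynomials are uniformly bounded on $[0,1]^d$.

Partition each stratum into cubes of side $1/k$, where $k=\lfloor(n/C_2)^{1/d}\rfloor$, and rescale the balls into each cube. Call a cube *good* if each of its balls contains at least $N+1$ observations from the second half. Each count is binomial with mean at least $cC_2$. By Chebyshev's inequality, a given cube is good with probability at least $1-C/C_2$ for large $C_2$. By Markov's inequality, we can choose $C_2$ so that all but a prescribed small fraction of the cubes are good, with any prescribed probability less than one.

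In each good cube, use the covariates alone to choose $N$ disjoint sets of interpolation nodes and one further observation, indexed by $i$. Let $Z_l$ be the value at $X_i$ of the polynomial that interpolates $T$ on the $l$th set. Condition on the first half and on all covariates. The vectors $T_{(i)},Z_1,\dots,Z_N$ are then independent and bounded, where $T_{(i)}$ is the value of $T$ for observation $i$. Interpolation reproduces the Taylor polynomial of $m$ of degree $\underline s$, so

$$
EZ_l=m(X_i)+O(\epsilon). \tag{A.8}
$$

A polynomial $f$ of degree at most $N$ has a unique polar form $B_f(v_1,\dots,v_N)$ that is symmetric, affine in each argument, and equal to $f$ on the diagonal. For every center $v$, it is given by

$$
B_f(v_1,\dots,v_N)=\sum_{r=0}^N\frac1{r!}\binom Nr^{-1}\sum_{l_1<\dots<l_r}D^rf(v)[v_{l_1}-v,\dots,v_{l_r}-v]. \tag{A.9}
$$

Take the degree-$N$ Taylor polynomial of $G(X_i,\cdot,T_{(i)})$ at $\hat m(X_i)$. Let $Y_i^*$ be its polar form evaluated at $(Z_1,\dots,Z_N)$. This variable is bounded and is affine in each of $T_{(i)},Z_1,\dots,Z_N$. By independence,

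$$
EY_i^*=B_f(EZ_1,\dots,EZ_N),
$$

where $f$ is the degree-$N$ Taylor polynomial of $\Psi_{X_i}$ at $\hat m(X_i)$. For $0\le r\le N$,

$$
\|D^rf\{m(X_i)\}-D^r\Psi_{X_i}\{m(X_i)\}\|\le Cn^{-\zeta(N+1-r)}.
$$

Apply (A.9) with center $m(X_i)$, and use (A.8) and $\epsilon\le n^{-\zeta}$. This gives

$$
EY_i^*=\tilde X_i^\top\nu+O(b+\epsilon^3+n^{-1/2}).
$$

Finally, regress $Y_i^*$ on $\tilde X_i$ over the good cubes. The number of responses is of order $n$, and they are conditionally independent and bounded. The average of $\tilde x\tilde x^\top$ over one point from every cube converges, uniformly in the choice of points, to a positive definite matrix. Its least eigenvalue stays bounded below after a small fraction of cubes is removed. The least squares estimator therefore has conditional bias $O(b+\epsilon^3+n^{-1/2})$ and conditional variance $O(n^{-1})$. ∎

**Order 2.** Let $f$ be $\chi_\tau$ or $\Phi\circ\chi$, and take

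$$
G(x,v,T)=f(v)+Df(v)(T-v).
$$

At $v=m(x)$, the function $\Psi_x$ has value $f\{m(x)\}$ and derivative zero. Lemma 1 applies with $b=C\epsilon^2$. Thus, for any summary, $\theta$ and $\eta$ are estimable at rate $\epsilon^2+n^{-1/2}$. This proves the upper bound for $j=2$.

**Order 3.** Now $\lambda$ is a smooth function of $(\tau,\Phi)$. Apply the preceding construction to half of the sample, and project the fitted functions onto $I_\tau$ and $I_\lambda$. With any prescribed probability less than one, we obtain

$$
e_n:=\sup_x\{|\hat\tau(x)-\tau(x)|+|\hat\lambda(x)-\lambda(x)|\}\le C(\epsilon^2+n^{-1/2}).
$$

Condition on this half. Apply Lemma 1 to the other half, with

$$
G(x,v,T)=\hat\tau(x)+\frac{\psi\{T;\chi_h(v),\hat\tau(x),\hat\lambda(x)\}}{\kappa\{\chi_h(v),\hat\tau(x),\hat\lambda(x)\}}
$$

for $v$ near $\omega(\mathcal B)$, extended by a fixed smooth cutoff. By (2.2), $\Psi_x(v)-\tau(x)=J\{\chi_h(v),\hat\tau(x),\hat\lambda(x)\}$, where

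$$
J(\bar h,\bar\tau,\bar\lambda)=\bar\tau-\tau+\frac{\kappa(h,\tau,\lambda)}{\kappa(\bar h,\bar\tau,\bar\lambda)}\big\{e^{\lambda-\bar\lambda}K(h+\tau,\bar h+\bar\tau)-K(h,\bar h)\big\}.
$$

At $(\bar h,\bar\tau,\bar\lambda)=(h,\tau,\lambda)$, the expression in braces vanishes and has gradient $(0,-1,0)$. Hence $J$ and its gradient vanish there. By (2.3), $J(\bar h,\tau,\lambda)=O(|\bar h-h|^3)$, so $\partial_{\bar h}^2J$ also vanishes there. At the point $(h,\hat\tau,\hat\lambda)$, it follows that

$$
J=O(e_n^2),\qquad \partial_{\bar h}J=O(e_n),\qquad \partial^2_{\bar h}J=O(e_n),
$$

uniformly in $x$. By the chain rule, Lemma 1 applies with

$$
b=C(e_n^2+e_n\epsilon)\le C'(\epsilon^3+n^{-1/2}).
$$

This completes the proof of Theorem 1. ∎

### A.5 Proof of Theorem 2

If any of the summaries has finite order, Theorem 1(b) with $s=0$ bounds the radius away from zero. There are only two types of summary of order $\infty$, and two summaries of the same type are not distinct. This proves both negative statements. The lower bound $cn^{-1/2}$ follows from Theorem 1(a).

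For the upper bound, let $V$ be quadratic, $\Phi_1=\Phi_1(h,\tau)$ and $\Phi_2=\Phi_2(\tau,\lambda)$. Apply the two estimators of Section A.3 to half of the sample, obtaining $(\hat\theta_1,\hat h)$ and $(\hat\theta_2,\hat\lambda)$. Each pair has error $O_P(n^{-1/2})$ when its own model is correct. The fitted functions always take values in the corresponding intervals. On the other half, compute

$$
H_n=\mathbb P_n\big[\tilde X\,\psi\{T;\hat h(X),\tilde X^\top\hat\theta_2,\hat\lambda(X)\}\big].
$$

It differs by $O_P(n^{-1/2})$ from its expectation given the first half. Report $\hat\theta_2$ if $\|H_n\|\le C_3n^{-1/2}$, and report $\hat\theta_1$ otherwise.

Suppose that the second model is correct. Proposition 1 gives $H_n=O_P(n^{-1/2})$, whatever $\hat h$ is. For large $C_3$, the accurate estimator $\hat\theta_2$ is reported with high probability.

Suppose that the first model is correct. The ratio $K(t_1,t_2)/(t_1-t_2)$ is bounded above and below by positive constants on $I\times I$. So (2.2) gives

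$$
H_n=E_X\{w(X)\tilde X\tilde X^\top\}(\theta-\hat\theta_2)+O_P(n^{-1/2})
$$

for a function $w\ge c$ that depends on the first half. Hence $\|\hat\theta_2-\theta\|\le C\|H_n\|+O_P(n^{-1/2})$. Whichever estimator is reported has error $O_P(n^{-1/2})$. ∎

### A.6 Proof of Theorem 3

Use the notation of Section A.2, at the point specified in the theorem. Both $q$ and $E(Y\mid X)$ are linear functions of $m$. Averaging values of $m$ with a common value of $\Phi$ therefore preserves that value.

For (a), equation (A.3) forces $a_\delta=a^0$, so both priors lie in the stated subclass. The bound $cn^{-1/2}$ follows by perturbing $\tau$ while holding $h$ and $a$ fixed. The upper bound is inherited from Theorem 1.

For (b), choose a small compact interval $I_0$ centered at $h^0$, on which $\Lambda_h(\cdot,\tau^0,a^0)$ has no zero and the corresponding triples are interior to $\mathcal B$. For a continuous $f:\mathcal X\to I_0$, let $P_f\in\mathcal C$ be the null law with $m(x)=\Omega\{f(x),\tau^0,a^0\}$. These functions form a complete metric space under the supremum norm. The sets

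$$
\mathcal F_N=\{f:E_{P_f}\phi_n\le\gamma+\varepsilon\text{ for all }n\ge N\}
$$

are closed and cover the space. By Baire's theorem, some $\mathcal F_N$ has nonempty interior. It therefore contains a function $f_0$ with values interior to $I_0$, together with all continuous functions within some distance $r_0>0$ of $f_0$.

Define

$$
\bar m(h,\delta)=\int_0^1\Omega\{h+\delta F(t),\tau^0,a^0\}\,dt=\Omega(h,\tau^0,a^0)+\frac{\delta^2}{2}\Omega_{hh}(h,\tau^0,a^0)+O(|\delta|^3).
$$

Apply the calculation leading to (A.5) with $h$ in place of $h^0$. It shows that $D\chi_\tau=\mathcal L/\kappa^0$ on vectors parallel to $\mathcal H$, and that $\mathcal L\Omega_{hh}=2\kappa^0\Lambda_h$. Consequently,

$$
\chi_\tau\{\bar m(h,\delta)\}=\tau^0+\delta^2B(h,\delta),\qquad B(h,0)=\Lambda_h(h,\tau^0,a^0)\ne0,
$$

with $B$ smooth. For sufficiently small $\delta_0<r_0/2$, this expression is strictly monotone in $\delta\in[0,\delta_0]$, in the same direction for all $h\in I_0$. Thus, for some small $b\ne0$, there is a continuous $\delta:\mathcal X\to[0,\delta_0]$ such that

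$$
\chi_\tau\big[\bar m\{f_0(x),\delta(x)\}\big]=\tau^0+bx_1 .
$$

Let $P^*$ be the law with $m(x)=\bar m\{f_0(x),\delta(x)\}$. It has $\Phi\equiv a^0$ and, for small $\delta_0$, satisfies (A2). Hence $P^*\in\mathcal C$, and its interaction is nonzero.

Every realization of $f(x)=f_0(x)+\delta(x)F\{\xi(x)\}$ belongs to $\mathcal F_N$. Suppose that the continuous coordinates of the $n$ observations are pairwise at sup-distance at least $3/k$. Then the mixture of $P_f^{\otimes n}$ has the same conditional law, given the covariates, as $(P^*)^{\otimes n}$. For $n\ge N$, it follows that

$$
E_{P^*}\phi_n\le\gamma+\varepsilon+\binom n2(6/k)^d .
$$

The law $P^*$ depends on neither $k$ nor $n$. Letting $k\to\infty$ completes the proof. ∎
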